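\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Convergent First-Order Algorithms with Fixed Parameters
Are Always Faster than $O(1/k)$ on Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee and Wright proved an $o(1/k)$ rate on smooth convex problems for
gradient descent and its proximal and stochastic coordinate variants. Their
argument needs a method that descends at every step. We remove this
requirement, for a class of linear methods with fixed parameters that allows
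periodic long steps, momentum, delays, and random sampling. Such a method
converges on all $L$-smooth convex functions that are bounded below if and only
if, on all those that have a minimizer, its last iterate has expected
objective gap $o(1/k)$ and expected squared gradient norm $o(1/k^2)$. For
time-invariant methods, these rates hold up to the threshold at which cycles
appear. The rates extend to regularized problems, and no method in the class
can improve on them.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study the problem
\begin{equation}\label{eq:f}
\min_{x\in\cH} f(x),
\end{equation}
in which $\cH$ is a real Hilbert space and $f$ belongs to the class $\cF_L$ of
convex functions with $L$-Lipschitz gradient. We write $f^*=\inf f$ and denote
the solution set by $\Omega$. The main theorem of Lee and Wright \cite{LW}
says that if $\Omega\ne\emptyset$, then gradient descent with a fixed step in
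$(0,1/L]$ satisfies $f(x_k)-f^*=o(1/k)$. The reason is that the gaps
$f(x_k)-f^*$ are monotone and summable. Monotonicity is lost once long steps
or momentum are used. The usual remedy is to search for a Lyapunov function,
one method and one parameter range at a time. We show that no search is
needed, because convergence itself forces the rate.

To describe the methods, let $\cH=\cH_1\oplus\dots\oplus\cH_n$, where $n=1$
except for coordinate methods. A \emph{coefficient} is an operator that
multiplies each block $\cH_i$ by a real number. The state of a method consists
of a position $z_k\in\cH$ and a memory $w_k\in\cH^m$, updated by
\begin{equation}\label{eq:method}
x_k=z_k+C_kw_k,\quad g_k=\nabla f(x_k),\quad
z_{k+1}=z_k-H_kg_k,\quad w_{k+1}=A_kw_k+B_kg_k.
\end{equation}
Here $H_k$ is a coefficient, and $A_k,B_k,C_k$ are matrices of coefficients.
We say that the method has \emph{fixed parameters} if the following hold for
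some period $P\ge1$.
\begin{enumerate}
\item $A_k$ and $C_k$ are deterministic and $P$-periodic. The pairs
$(H_k,B_k)$ are independent, take finitely many values, and have $P$-periodic
distributions. (They may be deterministic.)
\item $\E H_k=\eta_kI$, where $\eta_k\ge0$ and
$\eta\coloneqq\eta_0+\dots+\eta_{P-1}>0$.
\item The memory fades: $A_{P-1}\cdots A_0$ has spectral radius less than one.
\end{enumerate}
With $m=0$, this includes gradient descent with any nonzero periodic pattern
of nonnegative steps, as well as stochastic coordinate descent. The heavy-ball
method
\begin{equation}\label{eq:hb}
x_{k+1}=x_k-\alpha\nabla f(x_k)+\beta(x_k-x_{k-1}),\qquad
\alpha>0,\quad \beta\in[0,1),
\end{equation}
is the case $w_k=x_k-x_{k-1}$, $A=\beta$, $B=-\alpha$, $C=-\beta/(1-\beta)$,
$H=\alpha/(1-\beta)$. Nesterov's method with constant momentum, the
extragradient method, and gradient descent with a fixed delay also have this
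form. A method can be run on any Hilbert space with $n$ blocks, and statements
about all of $\cF_L$ refer to all such spaces.

Our rates come from the following lemma. Its first claim is
\cite[Lemma~1]{LW}. The second claim uses an approximate form of the
Hermite--Hadamard inequality for convex sequences.

\begin{lemma}\label{lem:seq}
Let $\{b_j\}$ be nonnegative, nonincreasing, and summable, and let
$d_j\coloneqq b_j-b_{j+1}$. Then $b_j=o(1/j)$. If in addition there is $\kappa$
such that
\begin{equation}\label{eq:hh}
\sum_{j=s}^{t-1}(2b_j-b_s-b_t)\le\kappa(b_s-b_t)+\kappa(t-s)(d_s+d_t)
\quad\text{for all } 0\le s<t,
\end{equation}
then $d_j=o(1/j^2)$.
\end{lemma}
\begin{proof}
We prove the second claim. Take $\kappa$ to be a positive integer, set
$\epsilon=1/(4\kappa)$, fix an integer $M\ge1$ with $(1+\epsilon)^M>M+1$, and
set $u_0=2M+3\kappa$. Let $k\ge2u_0$ be an index with $d_k>0$. Since
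$d_j\to0$, some $r\ge k$ maximizes $d_j$ over $j\ge k$. There is
$t\in\{r+1,\dots,r+M\}$ with
\begin{equation}\label{eq:goodt}
d_t\le\epsilon(b_r-b_t).
\end{equation}
Otherwise we would have $b_r-b_{r+M+1}>(1+\epsilon)^Md_r>(M+1)d_r$, contrary
to the choice of $r$.

For $0\le u\le t$, define
\[
D_u\coloneqq b_{t-u}-b_t,\qquad
J_u\coloneqq\sum_{i=1}^uD_i+\kappa D_u-\kappa(u+3\kappa)d_t.
\]
For $u\ge1$ and $s=t-u$, inequality \eqref{eq:hh} reads
$2\sum_{i=1}^uD_i\le(u+\kappa)D_u+\kappa u(D_u-D_{u-1})+\kappa ud_t$. Hence
\[
2J_u\le(u+3\kappa)\bigl(D_u+\kappa(D_u-D_{u-1})-\kappa d_t\bigr)
=(u+3\kappa)(J_u-J_{u-1}).
\]
This says that $J_u/\pi_u$ is nondecreasing in $u$, where
$\pi_u\coloneqq(u+3\kappa)(u+3\kappa-1)$. Since $D_i\ge b_r-b_t$ for $i\ge M$,
\eqref{eq:goodt} gives
\[
J_{u_0}\ge(M+3\kappa)(1-2\kappa\epsilon)(b_r-b_t)\ge d_r\ge d_k.
\]
Now take $s=\lfloor k/2\rfloor$ and $u=t-s\ge k/2\ge u_0$. As
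$J_u\le(u+\kappa)b_s$, we conclude that
$d_k\le\pi_{u_0}J_u/\pi_u\le2\pi_{u_0}b_s/k=o(1/k^2)$.
\end{proof}

Our main result follows by showing that every convergent method has a sequence
$\{b_j\}$ of this kind close to its sequence of objective gaps.

\begin{theorem}\label{thm:main}
Let \eqref{eq:method} have fixed parameters, and let $L>0$. The following
statements, each understood to hold for all initial states, are equivalent.
\begin{enumerate}
\item[(a)] $\E\|\nabla f(x_k)\|^2\to0$ for every $f\in\cF_L$ that is bounded
below.
\item[(b)] $\E f(x_k)\to f^*$ for every $f\in\cF_L$ that is bounded below.
\item[(c)] For every $f\in\cF_L$ with $\Omega\ne\emptyset$,
\[
\E f(x_k)-f^*=o(1/k)\qquad\text{and}\qquad \E\|\nabla f(x_k)\|^2=o(1/k^2).
\]
\end{enumerate}
When these hold and $\Omega\neq\emptyset$, the expected gaps are summable, and
$f(x_k)-f^*=o(1/k)$ almost surely.
\end{theorem}

For gradient descent with a fixed step in $(0,2/L)$, statement (a) is immediate
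from the descent lemma, so Theorem~\ref{thm:main} contains
\cite[Theorem~1]{LW}. It applies equally to every convergent periodic pattern
of long steps, and its rates cover all iterates, including those right after a
long step. Neither the level sets nor $\Omega$ need be bounded.

Section~\ref{sec:main} proves the rates. It then shows that for time-invariant
methods it suffices to exclude cycles in finite dimension, and it gives
explicit consequences for the heavy-ball method and for coordinate descent.
Section~\ref{sec:reg} treats regularized problems. Section~\ref{sec:tight}
shows that the rates are tight and that (c) implies (a). Our proof uses
compactness, so its constants are not explicit, and it does not cover line
searches.

\paragraph{Related Work.}
Both rates in (c) are known for fixed-step proximal gradient \cite{DY}, where
the residual norm is monotone. The objective rate is known for stochastic
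coordinate descent \cite{LW,SV} and for certain inertial methods \cite{AC}.
Grimmer \cite{Gri} proves $O(1/k)$ bounds for particular periodic patterns of
long steps, using computer-generated certificates and bounded level sets. For
the heavy-ball method with $\alpha L<2(1-\beta)$, an $O(1/k)$ rate is proved
for averaged iterates in \cite{GFJ}, and for the last iterate on coercive
functions in \cite{Sun}.

The state-space description \eqref{eq:method} follows \cite{LRP}. The closest
general result we know is that of Upadhyaya et al.\ \cite{UBTG}, who decide by
semidefinite programming whether a method has a quadratic Lyapunov inequality
of a prescribed form. They thereby enlarge the heavy-ball range numerically.
Such a certificate is sufficient for convergence, whereas
Theorem~\ref{thm:main} starts from convergence alone. Cycles are used as
certificates of failure in \cite{GDT,GTD}.

Several of our tools come from control theory: the use of time shifts
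\cite{MT}, storage functions defined as suprema \cite{Wil}, continuation in
the nonlinearity \cite{MR}, and Zames--Falb multipliers \cite{ZF}. Kharitenko
and Scherer \cite{KS} show that these multipliers give an exact stability test
when the dimension is unrestricted. Theorem~\ref{thm:cycle} is in the same
spirit, but it has to handle the pole at one that the position variable
creates when $f$ is not strongly convex.

Faster rates are possible if the parameters are not fixed. Unbounded,
nonperiodic step sizes give the exponent $\log_2(1+\sqrt2)$ at a prescribed
horizon \cite{AP} and an exponent of about $1.119$ at all iterates \cite{ZLDC},
and both exponents are optimal for deterministic nonnegative schedules
\cite{YL,JH}. That time-invariant methods cannot beat $1/k$ in the worst case
is shown in \cite{AS}. Our tightness result extends a theorem of Siegel and
Wojtowytsch \cite{SW} on gradient flow, using direct sums as in \cite{HJ}.

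\section{Main Results on Unconstrained Smooth Problems}\label{sec:main}

We first collect estimates that hold whether or not the method converges.
Throughout, $c$ denotes a constant that depends only on the method and $L$ and
may change from line to line. A \emph{run} is a function $f\in\cF_L$ together
with a deterministic initial state. Each iterate of a run takes finitely many
values.

Let $q_k\coloneqq\|g_k\|^2+\|w_k\|^2$. By \eqref{eq:method}, the vectors
$x_k-z_k$, $z_{k+1}-z_k$, $w_{k+1}$, and $x_{k+1}-x_k$ have norm at most
$c\sqrt{q_k}$. Lipschitz continuity of $\nabla f$ and convexity therefore give
\begin{equation}\label{eq:local}
q_{k+1}\le cq_k,\qquad
f(v)\ge f(x_k)+\ip{g_k}{v-z_k}-cq_k\quad\text{for all }v.
\end{equation}
Using the second inequality at index $k$ with $v=x_{k+1}$, and at index $k+1$
with $v=x_k$, we get
\begin{equation}\label{eq:change}
|f(x_{k+1})-f(x_k)|\le cq_k.
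\end{equation}
It is thus enough to observe the method once per period. Define
\[
Z_j\coloneqq z_{jP},\qquad X_j\coloneqq x_{jP},\qquad
a_j\coloneqq\E f(X_j),\qquad Q_j\coloneqq\E q_{jP}.
\]
Then
\begin{equation}\label{eq:period}
\E q_k\le cQ_j\quad\text{and}\quad|\E f(x_k)-a_j|\le cQ_j
\qquad\text{for } jP\le k\le(j+1)P.
\end{equation}
Let $v$ be a point determined by the draws made before iteration $sP$. For
$k\ge sP$, the identity $\E H_k=\eta_kI$ and \eqref{eq:local} yield
\[
\tfrac12\E\|z_{k+1}-v\|^2\le\tfrac12\E\|z_k-v\|^2
-\eta_k\E\bigl(f(x_k)-f(v)\bigr)+c\,\E q_k.
\]
Summing and using \eqref{eq:period}, we obtain for $t>s$ that
\begin{equation}\label{eq:dist}
\tfrac12\E\|Z_t-v\|^2+\eta\sum_{j=s}^{t-1}\bigl(a_j-\E f(v)\bigr)
\le\tfrac12\E\|Z_s-v\|^2+c\sum_{j=s}^{t-1}Q_j.
\end{equation}

For a descent method, the last sum is controlled by the decrease in $f$. The
next lemma shows that the only obstacle to such control is a run that never
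makes progress.

\begin{lemma}\label{lem:alt}
At least one of the following holds.
\begin{enumerate}
\item[(i)] There is $K\ge1$ such that every run satisfies
\begin{equation}\label{eq:diss}
\sum_{j=s}^{t-1}Q_j\le K(a_s-a_t)+K^2(Q_s+Q_t)\quad\text{for all }0\le s\le t.
\end{equation}
\item[(ii)] There is a run in which $f$ is bounded below and $Q_j=1$,
$a_j=a_0$ for all $j$. If the method is deterministic and $P=1$, then in this
run $\ip{g_k}{g_l}$ depends only on $k-l$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use three operations that produce new runs from old ones.
\begin{itemize}
\item \emph{Scaling} by $\theta>0$ replaces $f$ by $\theta^2f(\cdot/\theta)$
and multiplies the state by $\theta$. It multiplies $a_j$ and $Q_j$ by
$\theta^2$.
\item The \emph{direct sum} of finitely many runs uses the function
$\sum_lf^l(x^l)$ on the direct sum of their spaces, whose $i$th block is the
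sum of their $i$th blocks. The method acts on each summand separately, with
the same draws, so the sequences $a_j$ and $Q_j$ add.
\item The \emph{shift} by $s$ starts a run from each possible value of
$(z_{sP},w_{sP})$, scales it by the square root of the probability of that
value, and takes the direct sum. By independence and periodicity, its
sequences are $a_{s+j}$ and $Q_{s+j}$.
\end{itemize}

Suppose that (i) fails. For each positive integer $r$, choose a run and indices
that violate \eqref{eq:diss} with $K=r$. After a shift, $s=0$. The left side of
\eqref{eq:diss} is positive, since otherwise $a_t=a_0$ by \eqref{eq:period}.
We scale it to be one. Then $|a_t-a_0|\le c$, and the violation gives
\[
a_t-a_0\ge-1/r,\qquad Q_0+Q_t\le(1+cr)/r^2.
\]
By \eqref{eq:period}, for each fixed $j$ the four quantities $Q_j$, $Q_{t+j}$,
$a_j-a_0$, and $a_{t+j}-a_t$ tend to zero as $r\to\infty$.

Now form the direct sum of the shifts of this run by $0,1,\dots,t-1$, and mark
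its data with a superscript $r$. We have $Q^r_0=1$ and, for fixed $j$,
\begin{equation}\label{eq:almost}
Q^r_{j+1}-Q^r_j=Q_{t+j}-Q_j=o(1),\qquad
a^r_{j+1}-a^r_j=a_{t+j}-a_j=a_t-a_0+o(1).
\end{equation}
In the deterministic case with $P=1$, we also have, for fixed $k$ and $l$,
\begin{equation}\label{eq:gram}
\ip{g^r_{k+1}}{g^r_{l+1}}-\ip{g^r_k}{g^r_l}
=\ip{g_{t+k}}{g_{t+l}}-\ip{g_k}{g_l}=o(1).
\end{equation}

It remains to pass to a limit. Translate and add constants so that $x^r_0=0$
and $f^r(0)=0$. The initial states and $\nabla f^r(0)$ are then bounded. Let
$\lim_{\mathcal U}$ denote the limit along a free ultrafilter on the positive
integers. The bounded sequences $(v^r)$ with $v^r\in\cH^r$, modulo those with
$\lim_{\mathcal U}\|v^r\|=0$, form a Hilbert space with $n$ blocks (the
ultraproduct). Its inner product is $\lim_{\mathcal U}\ip{u^r}{v^r}$. On this
space define $f((v^r))\coloneqq\lim_{\mathcal U}f^r(v^r)$, which makes sense
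because the $f^r$ are uniformly Lipschitz on bounded sets. The inequalities
\[
0\le f^r(v^r)-f^r(u^r)-\ip{\nabla f^r(u^r)}{v^r-u^r}\le\tfrac L2\|v^r-u^r\|^2
\]
pass to the limit. Hence $f\in\cF_L$ and $\nabla f((u^r))=(\nabla f^r(u^r))$.

Start the method on $f$ from the sequence of initial states. For every history
of draws, its $k$th state is the sequence of $k$th states. Expectations are
finite sums, so \eqref{eq:almost} shows that this run has $Q_j=1$ and $a_j=a_0+jd$
for some $d\ge0$. For any fixed $v$, \eqref{eq:dist} gives
\[
\eta\bigl(a_0+\tfrac12(t-1)d-f(v)\bigr)\le\frac{\|Z_0-v\|^2}{2t}+c.
\]
Letting $t\to\infty$, we find that $d=0$ and $f(v)\ge a_0-c/\eta$. Together
with \eqref{eq:gram}, this proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Statement (b) implies (a) because $\|\nabla f(x)\|^2\le2L(f(x)-f^*)$. That (c)
implies (a) is Lemma~\ref{lem:converse} in Section~\ref{sec:tight}. We assume
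(a) and prove the remaining claims.

Since the memory fades, $(\E\|w_k\|^2)^{1/2}$ is at most a geometrically
decaying term plus the convolution of $(\E\|g_k\|^2)^{1/2}$ with a
geometrically decaying sequence. Thus $Q_j\to0$ whenever $f$ is bounded below.
This excludes case (ii) of Lemma~\ref{lem:alt}, so \eqref{eq:diss} holds.

Fix a run with $f$ bounded below, and define
\[
b_s\coloneqq\sup_{t\ge s}\Bigl\{a_t-f^*-KQ_t+\frac1K\sum_{j=s}^{t-1}Q_j\Bigr\}.
\]
The choice $t=s$ bounds $b_s$ from below, and \eqref{eq:diss} bounds it from
above. Restricting to $t\ge s+1$ compares it with $b_{s+1}$. We obtain
\begin{equation}\label{eq:b}
|b_s-(a_s-f^*)|\le KQ_s,\qquad Q_s\le K(b_s-b_{s+1}).
\end{equation}
So $\{b_j\}$ is nonincreasing. It is nonnegative because $b_j\ge-KQ_j\to0$.
Hence $\sum_jQ_j\le Kb_0$ and $\{a_j\}$ converges. Dividing \eqref{eq:dist}
with $s=0$ by $t$ shows that $\lim_ja_j\le f(v)$ for every $v$. With
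\eqref{eq:period}, this proves (b).

Now let $\Omega\ne\emptyset$. Taking $v\in\Omega$ in \eqref{eq:dist} shows that
$\{a_j-f^*\}$ is summable, and then so are $\{b_j\}$ and $\{\E f(x_k)-f^*\}$.
By Lemma~\ref{lem:seq}, $b_j=o(1/j)$. Since $Q_j\le Kb_j$, the objective rate
in (c) follows from \eqref{eq:b} and \eqref{eq:period}.

For the gradient rate, we verify \eqref{eq:hh}. Let $u=t-s\ge1$. We apply
\eqref{eq:dist} twice: with $v=X_s$, and with $v$ the conditional expectation
of $X_t$ given the draws before iteration $sP$. For the second choice, Jensen's
inequality gives $\E f(v)\le a_t$ and $\E\|Z_s-v\|^2\le\E\|Z_s-X_t\|^2$. The
sum of the two inequalities therefore yields
\[
\eta\sum_{j=s}^{t-1}(2a_j-a_s-a_t)\le
\tfrac12\E\bigl(\|X_t-Z_s\|^2-\|Z_t-X_s\|^2\bigr)+c\sum_{j=s}^{t-1}Q_j.
\]
With $\delta=Z_t-Z_s$ and $e_j=X_j-Z_j$, the first term on the right is the
expectation of
\[
\tfrac12\|\delta+e_t\|^2-\tfrac12\|\delta-e_s\|^2
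\le\|\delta\|^2/u+u\bigl(\|e_s\|^2+\|e_t\|^2\bigr).
\]
We have $\E\|e_j\|^2\le cQ_j$, and $\E\|\delta\|^2\le cu\sum_{j=s}^{t-1}Q_j$ by
Cauchy--Schwarz. Thus
\[
\sum_{j=s}^{t-1}(2a_j-a_s-a_t)\le c\sum_{j=s}^{t-1}Q_j+cu(Q_s+Q_t).
\]
By the first part of \eqref{eq:b}, the same holds with $b$ in place of $a$ and
a larger constant. The second part of \eqref{eq:b} then gives \eqref{eq:hh}.
Lemma~\ref{lem:seq} yields $Q_j\le Kd_j=o(1/j^2)$, which completes (c).

Finally, $\sum_jjQ_j\le K\sum_jb_j<\infty$. So almost surely
$\sum_kkq_k<\infty$ and, by summability of the gaps, $f(x_k)\to f^*$. On this
event, \eqref{eq:change} gives $k(f(x_k)-f^*)\le c\sum_{l\ge k}lq_l\to0$.
\end{proof}

\subsection{Momentum Methods with Longer Steps}\label{subsec:cycle}

Statement (a) involves infinite-dimensional spaces and functions without
minimizers. For \emph{time-invariant} methods, meaning deterministic methods
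with $n=P=1$, both can be dispensed with, except at one value of $L$. A
\emph{cycle} is a run whose states are periodic and whose gradients are not all
zero.

\begin{theorem}\label{thm:cycle}
For a time-invariant method with fixed parameters, let $L^*$ be the infimum of
all $L'$ such that the method has a cycle on some $f\in\cF_{L'}$ that is
defined on a finite-dimensional space and has a minimizer. If $L<L^*$, then all
statements of Theorem~\ref{thm:main} hold. If $L>L^*$, there is a
finite-dimensional run with $\Omega\ne\emptyset$ and $f(x_k)\not\to f^*$.
\end{theorem}

We use the interpolation theorem of Taylor, Hendrickx, and Glineur \cite{THG}.
It says that finitely many triples $(x_k,g_k,f_k)$ are points, gradients, and
values of a function in $\cF_L$ if and only if
\begin{equation}\label{eq:interp}
f_l\ge f_k+\ip{g_k}{x_l-x_k}+\frac1{2L}\|g_l-g_k\|^2\quad\text{for all }k,l.
\end{equation}
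(In a Hilbert space, apply the theorem on the span of the data and compose with
the orthogonal projection.) For $\omega$ on the circle
$\mathbb T=\mathbb R/2\pi\mathbb Z$ and $j\in\mathbb Z$, define
\[
G(\omega)\coloneqq-\frac{\eta}{e^{\ii\omega}-1}+C(e^{\ii\omega}I-A)^{-1}B,\qquad
\phi_j^L(\omega)\coloneqq\re\bigl[(1-e^{\ii j\omega})(G(\omega)-1/L)\bigr],
\]
where $\phi_j^L$ is extended to $\omega=0$ by continuity.

\begin{lemma}\label{lem:measure}
If (a) fails for a time-invariant method, then there is a finite nonzero
measure $\mu\ge0$ on $\mathbb T$ with $\int\phi_j^L\,d\mu\ge0$ for all
$j\in\mathbb Z$.
\end{lemma}
\begin{proof}
We first show that \eqref{eq:diss} implies (a). For a run with $f$ bounded
below, set $\Delta_t=a_t-f^*$, $S_t=\sum_{j<t}Q_j$, and $V=K\Delta_0+K^2Q_0$.
Then \eqref{eq:diss} gives $S_t\le V+K^2Q_t$. Call the run \emph{bad} if $S_t>V$
for some $t$. If no run is bad, then (a) holds.

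In a bad run, $Q_t$ is eventually bounded away from zero, so $S_t\to\infty$.
For all large $t$ we then have $S_t\le2K^2Q_t$ and
$\Delta_t\le\Delta_0+cS_t\le c_0Q_t$, where $c_0$ does not depend on the run.
Restarting at such a time and scaling, we obtain a run with $Q_0=1$,
$\Delta_0\le c_0$, and $Q_t\ge1/(2K^2)$ for all $t$. It satisfies $S_N\ge V+2$
for the fixed integer $N=\lceil2K^2(Kc_0+K^2+2)\rceil$.

Suppose that its function lies in $\cF_\ell$, with $0<\ell\le L$. Given
$\delta>0$, replace $f$ by $\tau f$, where $\tau\ell=\max\{\ell-\delta,0\}$,
and keep the initial state. This does not increase $V$. At the first $N$
iterates of the original run, $\|\nabla f(x_k)\|^2\le2\ell\Delta_k\le c\ell$.
Since $(1-\tau)^2\ell\le\delta$, the gradients of $f$ and $\tau f$ differ at
these points by at most $c\sqrt\delta$. By induction and Lipschitz continuity,
the first $N$ states and gradients of the two runs differ by at most
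$c\sqrt\delta$. So for a small $\delta$ independent of the run, $S_N$ changes
by at most one, and the new run is bad.

Repeating this argument finitely often gives a bad run on a function that is
affine and bounded below, hence constant. This is impossible, since $Q_t\to0$
on a constant function.

Therefore, if (a) fails, case (ii) of Lemma~\ref{lem:alt} holds. By Herglotz's
theorem, the gradients of that run satisfy
$\ip{g_k}{g_{k+j}}=\int e^{\ii j\omega}d\mu$ for a finite symmetric measure
$\mu\ge0$. It is nonzero because $q_k=1$ for all $k$ and the memory fades. We
have $\frac12\|g_{k+j}-g_k\|^2=\int(1-\cos j\omega)\,d\mu$. From
$z_{k+1}=z_k-\eta g_k$ and $w_k=A^kw_0+\sum_{l=1}^kA^{l-1}Bg_{k-l}$, we also get
\[
\lim_{k\to\infty}\ip{g_k}{x_k-x_{k+j}}
=\int\re\bigl[(1-e^{\ii j\omega})G(\omega)\bigr]d\mu.
\]
Since $f(x_k)$ is constant, the claim follows from \eqref{eq:interp} with
$l=k+j$.
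\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
The claim for $L>L^*$ holds by definition. Let $L<L'<L^*$, and suppose that (a)
fails for $L$. Write $\Pi=G-1/L'$, $\phi_j=\phi_j^{L'}$, and
$\epsilon=1/L-1/L'$. The measure of Lemma~\ref{lem:measure} satisfies
\begin{equation}\label{eq:strict}
\int\phi_j\,d\mu\ge\epsilon\int(1-\cos j\omega)\,d\mu
\quad\text{for all }j\in\mathbb Z.
\end{equation}

\emph{Step 1: measures that produce cycles.} For $N\ge2$, let
$\Gamma_N=\{2\pi l/N:1\le l<N\}$. We claim that no probability measure $\nu$ on
$\Gamma_N$ has $\int\phi_j\,d\nu\ge0$ for all $j$.

Given such a $\nu$, let $g_k=(\sqrt{\nu_\omega}\,e^{\ii k\omega})_{\omega\in\Gamma_N}$,
a unit vector in $\mathbb C^{N-1}=\mathbb R^{2N-2}$. Define $z_k$, $w_k$, and
$x_k$ by multiplying the component $\omega$ of $g_k$ by
$-\eta/(e^{\ii\omega}-1)$, $(e^{\ii\omega}I-A)^{-1}B$, and $G(\omega)$,
respectively. These sequences are $N$-periodic and satisfy the linear equations
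in \eqref{eq:method}.

Consider \eqref{eq:interp}, with constant $L'$, for the triples
$(x_k,g_k,1/(2L'))$ and $(0,0,0)$. Between indices $k$ and $k+j$ it is
$\int\phi_j\,d\nu\ge0$. Between index $k$ and the origin, one direction is an
equality. The other is $\int\re\Pi\,d\nu\ge0$, which is the average of the
preceding inequalities over $j=0,\dots,N-1$. Interpolation gives a cycle on a
function in $\cF_{L'}$ that is minimized at the origin, contradicting $L'<L^*$.

\emph{Step 2: a multiplier.} By Step 1 and the minimax theorem, there is a
probability vector $(\lambda_j^N)_{0<|j|\le N/2}$ such that
\begin{equation}\label{eq:multN}
\sum_j\lambda^N_j\phi_j(\omega)=
\re\Bigl[\Bigl(1-\sum_j\lambda_j^Ne^{\ii j\omega}\Bigr)\Pi(\omega)\Bigr]\le0
\quad\text{on }\Gamma_N.
\end{equation}
Along a subsequence, $\lambda^N_j\to\lambda_j$ for every $j\ne0$. Set
$\lambda_\infty=1-\sum_j\lambda_j\ge0$. We claim that
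\begin{equation}\label{eq:mult}
\lambda_\infty\re\Pi(\omega)+\sum_j\lambda_j\phi_j(\omega)\le0
\quad\text{for all }\omega\ne0.
\end{equation}
Let $\theta\ge0$ be smooth on $\mathbb T$ and vanish near zero. The numbers
$h_j=\frac1{2\pi}\int\theta\,\Pi\,e^{\ii j\omega}d\omega$ are absolutely
summable, and
\[
\frac1N\sum_{\omega\in\Gamma_N}\theta(\omega)\Pi(\omega)e^{\ii j\omega}
=\sum_{l\in\mathbb Z}h_{j+lN}=h_j+o(1)
\]
uniformly in $|j|\le N/2$. Multiply \eqref{eq:multN} by $\theta(\omega)/N$, sum
over $\Gamma_N$, and pass to the limit. Since $h_j\to0$ as $|j|\to\infty$, we
get $\re(h_0-\sum_j\lambda_jh_j)\le0$. That is, the left side of
\eqref{eq:mult} has a nonpositive integral against $\theta$. It is continuous
away from zero and $\theta$ is arbitrary, so \eqref{eq:mult} follows.

\emph{Step 3: integration across the pole.} We can write
$\Pi=\Pi_0+\frac{\ii\eta}2\cot(\omega/2)$ with $\Pi_0$ bounded, so that
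\[
\phi_j(\omega)=\re\bigl[(1-e^{\ii j\omega})\Pi_0(\omega)\bigr]
+\tfrac\eta2\sin(j\omega)\cot(\omega/2).
\]
The sequence $\sigma_j=\int\sin(j\omega)\cot(\omega/2)\,d\mu$ is bounded below
by \eqref{eq:strict}. It is odd in $j$, hence bounded. By dominated
convergence, $\mu(\{0\})=\lim_j\sigma_j/(2j)=0$.

Let $\rho_l=\max\{M-|l|,0\}/M^2$ and
\[
\chi_M(\omega)\coloneqq1-\Bigl|\frac1M\sum_{l=0}^{M-1}e^{\ii l\omega}\Bigr|^2
=1-\sum_{l\in\mathbb Z}\rho_l\cos l\omega.
\]
Then $0\le\chi_M\le1$, and $\chi_M\to1$ away from zero as $M\to\infty$. For
fixed $M$ the function $\chi_M\Pi$ is bounded, so we may integrate
\eqref{eq:mult} against $\chi_M\,d\mu$ term by term. The identity
\[
\int\chi_M\sin(j\omega)\cot(\omega/2)\,d\mu=\sigma_j-\sum_l\rho_l\sigma_{j+l}
\]
shows that $\int\chi_M\phi_j\,d\mu$ is bounded uniformly in $j$ and $M$.
Letting $M\to\infty$, we obtain by dominated convergence that
\begin{equation}\label{eq:pair}
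\lambda_\infty\int\re\Pi\,d\mu+\sum_j\lambda_j\int\phi_j\,d\mu\le0.
\end{equation}

Now $\phi_j+\phi_{-j}=2(1-\cos j\omega)\re\Pi$. Averaging \eqref{eq:strict}
over $|j|\le J$ and letting $J\to\infty$ gives
$\int\re\Pi\,d\mu\ge\epsilon\mu(\mathbb T)>0$. Hence \eqref{eq:strict} and
\eqref{eq:pair} force $\lambda_\infty=0$ and $\int(1-\cos j\omega)\,d\mu=0$ for
some $j\ne0$. As $\mu\neq0$ and $\mu(\{0\})=0$, we have $|j|\ge2$, and $\mu$ is
supported on $\Gamma_{|j|}$. After normalization, $\mu$ contradicts Step 1.
\end{proof}

Lemma~\ref{lem:measure} also gives explicit ranges. The following one exceeds
$\alpha L<2(1-\beta)$ for every $\beta>0$, by a factor that tends to four as
$\beta\to1$.

\begin{corollary}\label{cor:hb}
All statements of Theorem~\ref{thm:main} hold for the heavy-ball method
\eqref{eq:hb} if
\[
\alpha L<\begin{cases}
2(1+\beta), & 0\le\beta\le\sqrt5-2,\\
(1-\beta)\bigl(\sqrt{1+\beta}+\sqrt{2\beta}\bigr)^2, & \sqrt5-2<\beta<1.
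\end{cases}
\]
For $\beta\le\sqrt5-2$, this condition is also necessary.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:measure}, it suffices to show that $\phi^L_{-1}<0$ on
$\mathbb T$. Here $(1-e^{-\ii\omega})G(\omega)=-\alpha/(e^{\ii\omega}-\beta)$.
With $t=\beta-\cos\omega$, this gives
\[
\phi_{-1}^L(\omega)=\frac{\alpha t}{1-\beta^2+2\beta t}-\frac{1-\beta+t}{L},
\]
which is negative if $t\le0$. For $0<t\le1+\beta$, it is negative exactly when
\[
\alpha L<\frac{(1-\beta)^2(1+\beta)}t+2\beta t+(1-\beta)(1+3\beta).
\]
If $\beta\le\sqrt5-2$, the right side is minimized at $t=1+\beta$. Otherwise it
is minimized at $t=(1-\beta)\sqrt{(1+\beta)/(2\beta)}$. The minimum values are
the stated bounds. Finally, if $\alpha L\ge2(1+\beta)$, then
$f(x)=(1+\beta)x^2/\alpha$ lies in $\cF_L$, and $x_k=(-1)^k$ is a cycle.
\end{proof}

\subsection{Coordinate Descent}\label{subsec:cd}

Suppose that $f$ is convex and differentiable, and that $\nabla_if$ is
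$\bar L_i$-Lipschitz along block $i$. Stochastic coordinate descent draws
$i_k=i$ with probability $p_i>0$, independently at each iteration, and
subtracts $(\alpha/\bar L_i)\nabla_if(x_k)$ from that block.

Multiply the inner product on $\cH_i$ by $\bar L_i/p_i$. In the new inner
product, the method is \eqref{eq:method} with $m=0$ and
$H_k=(\alpha/p_{i_k})U_{i_k}$, where $U_i$ is the projection onto $\cH_i$. Thus
$\E H_k=\alpha I$. The function $f$ belongs to the class $\cG$ of
differentiable convex functions with
\begin{equation}\label{eq:block}
f(x+d)\le f(x)+\ip{\nabla f(x)}{d}+\tfrac{p_i}2\|d\|^2
\quad\text{for all $i$, $x\in\cH$, and $d\in\cH_i$}.
\end{equation}
Convexity, applied to $x+d=\sum_ip_i(x+U_id/p_i)$, shows that
$\cG\subset\cF_1$.

\begin{theorem}\label{thm:cd}
In Theorem~\ref{thm:main}, statement (a) still implies all the other
conclusions when $\cF_L$ is replaced by $\cG$. In particular, if
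$\Omega\ne\emptyset$ and $\alpha\in(0,2)$, stochastic coordinate descent
satisfies $\E f(x_k)-f^*=o(1/k)$ and $\E\|\nabla f(x_k)\|^2=o(1/k^2)$.
\end{theorem}
\begin{proof}
Inequality \eqref{eq:block} is preserved by scaling, translation, direct sums,
and the limit in Lemma~\ref{lem:alt}. That lemma and the proof following it
therefore hold within $\cG$. For coordinate descent, \eqref{eq:block} gives
$\E f(x_{k+1})\le\E f(x_k)-\alpha(1-\alpha/2)\E\|g_k\|^2$, which implies (a).
\end{proof}

The objective rate here recovers \cite[Theorem~3]{LW}. The gradient norm need
not be monotone for this method, and we are not aware of an earlier
last-iterate bound of order $1/k^2$ for its expected square.

\section{Regularized Problems}\label{sec:reg}

The same argument applies to
\[
\min_{x\in\cH}F(x)\coloneqq f(x)+\psi(x),\qquad\psi(x)=\sum_{i=1}^n\psi_i(U_ix),
\]
where each $\psi_i$ is proper, closed, and convex on $\cH_i$. For $n=1$ no
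separability is involved. We write $F^*=\inf F$.

\subsection{Proximal Methods with Fixed Parameters}

We keep \eqref{eq:method}, except that $g_k$ is now defined by
\begin{equation}\label{eq:prox}
g_k=\nabla f(x_k)+u_k,\qquad u_k\in\partial\psi(y_k),\qquad
y_k=z_k+C_k'w_k-T_kg_k.
\end{equation}
Here $C_k'$ and the coefficient $T_k$ are deterministic and $P$-periodic, and
$T_k$ is positive on every block. Thus $y_k$ is obtained from
$z_k+C_k'w_k-T_k\nabla f(x_k)$ by one proximal step in each block, and $y_k$
and $g_k$ are uniquely defined.

\begin{theorem}\label{thm:prox}
Suppose that such a method has fixed parameters, and that $\E\|g_k\|^2\to0$
from every initial state, for all $f\in\cF_L$ and $\psi$ such that $F$ is
bounded below. Then, whenever $F$ has a minimizer,
\[
\E F(y_k)-F^*=o(1/k)\qquad\text{and}\qquad\E\|g_k\|^2=o(1/k^2).
\]
The same is true with $\cG$ in place of $\cF_L$.
\end{theorem}
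\begin{proof}
We follow the proof of Theorem~\ref{thm:main}, with objective values taken of
$F$ at $y_k$, and with $X_j=y_{jP}$. Note that $\|y_k-z_k\|\le c\sqrt{q_k}$.
Only \eqref{eq:local} and the limit in Lemma~\ref{lem:alt} need new arguments.

For every $v$, convexity and smoothness give
\begin{align*}
F(v)&\ge f(x_k)+\ip{\nabla f(x_k)}{v-x_k}+\psi(y_k)+\ip{u_k}{v-y_k}\\
&\ge F(y_k)+\ip{g_k}{v-y_k}-\tfrac L2\|y_k-x_k\|^2,
\end{align*}
which implies the second part of \eqref{eq:local}. For the first part,
\eqref{eq:prox} shows that
\[
u_{k+1}-u_k=g_{k+1}+e,\qquad y_{k+1}-y_k=-T_{k+1}g_{k+1}+e',
\]
with $\|e\|,\|e'\|\le c\sqrt{q_k}$. Monotonicity of $\partial\psi$ gives
$\ip{g_{k+1}}{T_{k+1}g_{k+1}}\le c\sqrt{q_k}\|g_{k+1}\|+cq_k$. Hence
$q_{k+1}\le cq_k$.

In Lemma~\ref{lem:alt}, the three operations act on $\psi$ as they do on $f$.
Before taking the limit, move the linear function
$\ip{\nabla f^r(x_0^r)}{\cdot}$ from $f^r$ to $\psi^r$. This changes neither
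$F^r$ nor the states, $y_k^r$, or $g_k^r$. Also add constants so that
$\psi^r_i(U_iy_0^r)=0$. For each finite history of draws, $y_k^r$ and $u_k^r$
are now bounded in $r$. By the subgradient inequality, so is
$\psi_i^r(U_iy_k^r)$.

Denote the limits by $y_k$, $u_k$, and $\psi_{i,k}$. Define $\psi_i$ as the
supremum, over all $k$ and all histories, of the affine functions
$\psi_{i,k}+\ip{U_iu_k}{\,\cdot-U_iy_k}$. The subgradient inequalities between
pairs of iterates pass to the limit. So $\psi_i$ is proper, closed, and convex,
with value $\psi_{i,k}$ and subgradient $U_iu_k$ at $U_iy_k$. The limit
sequences thus satisfy \eqref{eq:prox}, and the rest of the proof is unchanged.
\end{proof}

\subsection{Proximal Gradient and Proximal Coordinate Descent}

In the setting of Section~\ref{subsec:cd}, take $m=0$,
$T_k=\sum_i(\alpha/p_i)U_i$, and $H_k=U_{i_k}T_k$. Then $x_k=z_k$ and
$x_{k+1}=x_k+U_{i_k}(y_k-x_k)$. This is stochastic proximal coordinate descent,
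or proximal gradient if $n=1$. The next result contains the rates of
\cite[Theorems~4 and~6]{LW} and adds a rate for the residual.

\begin{corollary}
If $\alpha\in(0,2)$, $F$ has a minimizer, and $F(x_0)<\infty$, then this method
satisfies $\E F(x_k)-F^*=o(1/k)$ and $\E\|g_k\|^2=o(1/k^2)$.
\end{corollary}
\begin{proof}
We first check the hypothesis of Theorem~\ref{thm:prox} for $\cG$, which must
include starting points outside the domain of $\psi$. Let $\Phi_k$ be $f(x_k)$
plus the terms $\psi_i(U_ix_k)$ of the blocks drawn before iteration $k$.
Affine minorants give $\Phi_k\ge-O(1+\|x_k\|)$, with constants that may depend
on the run. If block $i$ is drawn again, \eqref{eq:block} and the subgradient
inequality give
\begin{equation}\label{eq:desc}
\Phi_{k+1}\le\Phi_k-\frac\alpha{p_i}\Bigl(1-\frac\alpha2\Bigr)\|U_ig_k\|^2.
\end{equation}
So over a stretch without first draws,
$\|x_t-x_s\|^2\le c(t-s)(\Phi_s-\Phi_t)$ by Cauchy--Schwarz. Since $y_k$ and
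$u_k$ are Lipschitz functions of $x_k$, a first draw multiplies $1+\|x_k\|$ by
at most a constant and increases $\Phi_k$ by $O(1+\|x_k\|^2)$. There are at
most $n$ first draws, so $\|x_k\|$, $\|g_k\|$, and $\Phi_k$ are bounded by a
fixed polynomial in $k$.

The time $\tau$ by which all blocks have been drawn has a geometric tail, and
$\Phi_k=F(x_k)$ for $k\ge\tau$. If $F$ is bounded below, \eqref{eq:desc}
therefore gives
\[
\sum_k\E\|g_k\|^2\le\E\sum_{k<\tau}\|g_k\|^2
+\frac{\E F(x_\tau)-F^*}{\alpha(1-\alpha/2)}<\infty.
\]
Thus Theorem~\ref{thm:prox} applies.

To pass from $y_k$ to $x_k$, take a minimizer $\bar x$ and move a linear term
from $f$ to $\psi$ so that $\nabla f(\bar x)=0$. Then $\bar x$ minimizes $f$
and each $\psi_i$ separately, so each of their expected gaps at $y_k$ is
$o(1/k)$. The same follows at $x_k$ from
\begin{gather*}
f(x_k)-f(\bar x)\le2\bigl(f(y_k)-f(\bar x)\bigr)+\|T_kg_k\|^2,\\
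\E\psi_i(U_ix_{k+1})=(1-p_i)\E\psi_i(U_ix_k)+p_i\E\psi_i(U_iy_k).\qedhere
\end{gather*}
\end{proof}

\section{Tightness of the Estimates}\label{sec:tight}

We show that neither the rates nor the hypothesis of Theorem~\ref{thm:main} can
be improved. Both proofs use the following consequence of \eqref{eq:method}.
Suppose that, in some scalar coordinate, $w_0$ vanishes and $g_0,\dots,g_{k-1}$
all equal $\gamma>0$. Then in that coordinate $x_k$ is within $c_1k\gamma$ of
$z_0$, where $c_1$ depends only on the method.

\begin{theorem}\label{thm:tight}
Let \eqref{eq:method} have fixed parameters, and let $\{\delta_k\}_{k\ge1}$ be
positive, nonincreasing, and summable. There is a run with $f\in\cF_L$,
$\Omega\ne\emptyset$, and $w_0=0$ such that, for all draws and all $k\ge1$,
\[
f(x_k)-f^*\ge\delta_k\qquad\text{and}\qquad\|\nabla f(x_k)\|^2\ge\delta_k/k.
\]
\end{theorem}
\begin{proof}
For $l\ge0$, let $\gamma_l=(2^{-l}\delta_{2^l})^{1/2}$. Let $h_l(t)$ equal
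$Lt^2/2$ for $|t|\le\gamma_l/L$, and $\gamma_l|t|-\gamma_l^2/(2L)$ otherwise.
Take $\cH_1=\ell^2$, the other blocks trivial, and $f(x)=\sum_lh_l(x^l)$. Then
$f\in\cF_L$ and $f^*=f(0)=0$.

Set $z_0^l=\gamma_l(1/L+(2c_1+1)2^l)$. This defines a point of $\ell^2$ because
$\sum_l2^l\delta_{2^l}<\infty$. By induction on $k<2^{l+1}$, we have
$x_k^l\ge\gamma_l(1/L+2^l)$, where $h_l$ has slope $\gamma_l$. For
$2^l\le k<2^{l+1}$, it follows that $f(x_k)\ge2^l\gamma_l^2\ge\delta_k$ and
$\|\nabla f(x_k)\|^2\ge\gamma_l^2\ge\delta_k/k$.
\end{proof}

In particular, the rates in (c) cannot be replaced by $O(\epsilon_k/k)$ or
$O(\epsilon_k/k^2)$ for any prescribed positive sequence $\epsilon_k\to0$. To
see this, choose increasing indices $k_l$ with $\epsilon_{k_l}\le4^{-l}$, and
take $\delta_k=\sum_{l:k_l\ge k}2^{-l}/k_l$.

The last lemma completes the proof of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:converse}
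In Theorem~\ref{thm:main}, statement (c) implies (a).
\end{lemma}
\begin{proof}
Fix a run with $f$ bounded below, and assume that $f^*=0$. For $l\ge1$, set
$N=2^l$ and $\gamma=N^{-1/2}$. Adjoin a scalar coordinate $t$ to the first
block, and run the method on $f(x)+\gamma t$. In the new coordinate, start with
zero memory and position $c_1N\gamma$. Up to iteration $N$ there are finitely
many possible iterates $(x,t)$, and all have $t\ge0$.

To their data add the point $(x_0-g_0/L,-R)$ with gradient zero and value
$-\gamma^2/(2L)$, where $R=f(x_0)/\gamma+\gamma/L$. With $g=\nabla f(x)$, the
new conditions in \eqref{eq:interp} are
\[
f(x)+\gamma t\ge\frac{\|g\|^2}{2L},\qquad
f(x_0)\ge f(x)+\ip{g}{x_0-x}+\frac{\|g-g_0\|^2-\|g_0\|^2}{2L},
\]
and both hold. Interpolation gives $f_l\in\cF_L$ with a minimizer at distance
$O(2^{l/2})$ from the initial position. Up to iteration $N$, the gradients of
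the run on $f_l$ are $(g_k,\gamma)$.

Translate this minimizer to the origin and make its value zero. Scale the run
by $3^{-l/2}$, and take the direct sum over all $l$. The resulting function
lies in $\cF_L$ and is minimized at the origin. The initial state has finite
norm because $\sum_l(2/3)^l<\infty$. Applying (c) to this run gives
$3^{-l}\E\|g_k\|^2=O(4^{-l})$ for $2^{l-1}<k\le2^l$. Hence $\E\|g_k\|^2\to0$.
\end{proof}

\end{document}
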